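# When Is Min-Max Optimization with Dual-Linear Coupling as Easy as a Finite Sum?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Freezing the dual vector of a dual-linear min-max problem leaves a smooth finite sum. We ask whether maximizing over that vector costs any component evaluations beyond those needed for the sum. The answer depends on how close the components are to quadratic. For convex quadratics, and for all components satisfying a mild scaling condition, we attain accelerated finite-sum query complexities up to polylogarithmic and subpolynomial factors, respectively. These bounds involve no Lipschitz constants, dual strong concavity or separability. For general smooth convex components, no such bound holds. We construct dual-separable problems on which every randomized algorithm needs $\Omega(n^{9/8})$ queries, although $\tilde O(n)$ suffice for each fixed dual vector. The same construction shows that the scaling condition marks the boundary between the two behaviors.

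## 1 Introduction

Risk-averse learning and penalized constrained optimization combine $n$ smooth convex losses through adversarially chosen weights. Mehta, Diakonikolas and Harchaoui (2025) study this structure as the *dual-linear* problem

$$\min_{x\in\mathcal X}\max_{y\in\mathcal Y}\Big[\mathcal L(x,y):=\langle y,f(x)\rangle-\psi(y)+\phi(x)\Big],\tag{1}$$

where $f=(f_1,\dots,f_n)$, $\phi$ is $\mu$-strongly convex and $\psi$ is $\nu$-strongly convex. Their bounds use two constants per component: the Lipschitz constant $G_j$ of $f_j$, and a smoothness constant $L_j$ of $y_jf_j$ that is uniform over $y\in\mathcal Y$. We take $\mu>0$ and $\nu\ge0$, and count *queries*, meaning evaluations of one pair $(f_j(x),\nabla f_j(x))$.

### 1.1 Technical Motivation

The definition of $L_j$ suggests a benchmark. For each fixed $y$, problem (1) is a finite sum with $L_j$-smooth terms. Up to logarithms, the best known query complexity for such sums is

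$$Q:=n+\sum_{j=1}^n\sqrt{L_j/\mu}$$

(Jin, Sidford and Tian, 2022). For equal constants it is optimal (Woodworth and Srebro, 2016). *Do about $Q$ queries suffice for (1) itself?*

Existing methods miss this benchmark in one of two ways. Stochastic primal-dual methods pay for $G_j/\sqrt{\mu\nu}$ and lose their linear rate when $\nu=0$. Prox-linear methods avoid both $G_j$ and $\nu$, but query all components at every step. The two are hard to combine because variance reduction inflates each sampled term by its inverse probability. Inside a maximum, the dual player exploits this by moving weight onto the sample.

### 1.2 Contributions

Write $\bar L=\sum_jL_j$ and $\kappa=\max\{1,\bar L/\mu\}$, so that $\kappa\le Q^2$. Our results use a *gain* $\chi\ge1$, defined in Assumption 2, which equals one for quadratics.

- **The finite-sum rate under bounded gain.** If $\chi=Q^{o(1)}$, then $Q^{1+o(1)}\ln(1/\eta)$ queries give relative accuracy $\eta$, in any dimension (Theorem 1).
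- **Polylogarithmic overhead for quadratics.** For quadratic components, $\tilde O(n+\sqrt{n\kappa})$ queries suffice (Theorem 2). This improves on accelerated prox-linear methods by a factor of up to $\sqrt n$.
- **A polynomial separation in general.** When all $L_j=480\mu$, so that $Q=O(n)$, every algorithm needs $\Omega(n\min\{\chi^{1/5},n^{1/8}\})$ queries for large $\chi$ and $n$ (Theorem 3). In this regime, the complexity is therefore $n^{1+o(1)}$ *if and only if* $\chi=n^{o(1)}$.

Our algorithms never inflate a sampled term. They replace the unsampled components by tangents, solve the resulting smaller problem recursively, and take a short step toward its solution. The short step reduces the curvature error by the factor that inflation would have supplied.

### 1.3 Related Work

The closest upper bounds are those of Mehta et al. (2025) and of accelerated prox-linear methods (Nesterov, 2004, §2.3; Doikov and Nesterov, 2021; Lan and Zhang, 2023; Zhang and Lan, 2022). The last of these answers the full-batch analogue of our question affirmatively for functionally constrained problems.

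For lower bounds, Carmon et al. (2021) treat the maximum of $n$ functions. There $L_j$ is the full smoothness constant of $f_j$, and their bound lies below the corresponding finite-sum benchmark. Podlipnova et al. (2026) separate general saddle-point problems from quadratic ones under a full-gradient oracle, but their additional term vanishes for dual-linear coupling.

Several of our tools are borrowed. The outer loop is a contracting proximal method (Doikov and Nesterov, 2020). The gain is a special case of the triangle scaling property of Hanzely, Richtárik and Xiao (2021). We use leave-one-out stability (Bousquet and Elisseeff, 2002), and our recursions are modeled on recursive preconditioning (Spielman and Teng, 2014), repeated halving (Cohen et al., 2015) and the multigrid W-cycle. The lower bound uses thresholded chains (Woodworth and Srebro, 2016), local smoothing (Guzmán and Nemirovski, 2015) and secret sharing (Shamir, 1979).

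### 1.4 Organization

Section 2 states the assumptions, and Section 3 develops the algorithm template. Section 4 proves the upper bounds and Section 5 the lower bound. Section 6 contains comparisons and limitations.

## 2 Preliminaries

Norms are Euclidean. The algorithm knows $\mathcal X,\mathcal Y,\phi,\psi$ and the constants below. It accesses $f$ only through queries.

**Assumption 1.** The set $\mathcal X\subseteq\mathbb R^d$ is closed and convex, and $\mathcal Y\subseteq\mathbb R^n_+$ is compact and convex. Both are nonempty. The functions $\phi$ and $\psi$ are closed, convex and finite on these sets, and $\phi$ is $\mu$-strongly convex. Each $f_j:\mathbb R^d\to\mathbb R$ is convex and differentiable, and $y_jf_j$ is $L_j$-smooth for all $y\in\mathcal Y$.

After dropping coordinates that vanish on $\mathcal Y$ and rescaling the others, we may assume that $\mathcal Y\subseteq[0,1]^n$ and that $f_j$ is $L_j$-smooth. Let $D_j(w,x)=f_j(w)-f_j(x)-\langle\nabla f_j(x),w-x\rangle$.

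**Assumption 2 (gain $\chi$).** For all $j$, all $x,w\in\mathcal X$ and all $\theta\in[0,1]$,
$$D_j\big(x+\theta(w-x),x\big)\le\chi\theta^2D_j(w,x).$$

Let $F(x)=\max_{y\in\mathcal Y}\mathcal L(x,y)$. By the minimax theorem there is a saddle point $(x_\star,y_\star)$. Its value $F_\star$ satisfies

$$\mathcal L(x,y_\star)-F_\star\ge\tfrac\mu2\|x-x_\star\|^2\qquad(x\in\mathcal X).\tag{2}$$

**Definition 1.** An *$\eta$-solver* maps any $x_0\in\mathcal X$ to a random $x\in\mathcal X$ with $\mathbb E[F(x)-F_\star]\le\eta\mu\|x_0-x_\star\|^2$.

Given an *anchor* $x\in\mathcal X$, write $r_j(w)=D_j(w,x)$. For $\beta\in[0,1]^n$, define the *partial linearization*

$$\mathcal L_\beta(w,y)=\mathcal L(w,y)-\sum_j(1-\beta_j)\,y_j\,r_j(w).$$

Then $\mathcal L_\beta\le\mathcal L$, with equality at $w=x$. The function $\mathcal L_\beta$ again has the form (1), with constants $\beta_jL_j$ and the same gain.

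Once the anchor has been queried, a component with $\beta_j=0$ is a known affine function and needs no further queries. We call the other components *live*. A query to a live component costs one query to $f_j$. For subproblems, $Q$ denotes the sum of $1+\sqrt{L_j/\mu}$ over the live components.

The *prox-linear step* from the anchor $x$ is
$$P(x)=\operatorname*{arg\,min}_{w\in\mathcal X}\Big\{\max_{y\in\mathcal Y}\mathcal L_{\mathbf 0}(w,y)+\tfrac{\bar L}2\|w-x\|^2\Big\}.$$
It costs one query per live component.

**Lemma 1.** $F(P(x))-F_\star+\frac{\bar L+\mu}2\|P(x)-x_\star\|^2\le\frac{\bar L}2\|x-x_\star\|^2$.

*Proof.* The minimized function is $(\bar L+\mu)$-strongly convex and lies between $F$ and $F+\frac{\bar L}2\|\cdot-x\|^2$. Compare its values at $P(x)$ and $x_\star$. ∎

In particular, if $\bar L\le\mu$, then $\lceil\log_2(1/\eta)\rceil$ prox-linear steps form an $\eta$-solver.

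**Example 1 (bounded gain).** Assumption 2 holds if $M_j\preceq\nabla^2f_j\preceq\chi M_j$ on $\mathcal X$ for some unknown, possibly singular $M_j\succeq0$. This covers convex quadratics, with $\chi=1$, and sums of logistic losses with margins in $[-b,b]$, with $\chi=e^b$. An $L$-smooth, $\sigma$-strongly convex function has gain $L/\sigma$.

If $f_j$ agrees on $\mathcal X$ with a polynomial of degree $p$, its gain depends only on $p$. Indeed, its second derivative along a segment is a nonnegative polynomial $g$, and $\max_{[0,1]}g\le C_p\int_0^1(1-t)g(t)\,dt$ by equivalence of norms.

**Example 2 (dual sets).** The conditional value-at-risk at level $\alpha$ of $M$-smooth losses has $L_j=M/(\alpha n)$, so $Q=n+\sqrt{nM/(\alpha\mu)}$. The choice $\mathcal Y=[0,1]^n$, $\psi=0$ gives the exact penalty $F=\phi+\sum_j[f_j]_+$. The latter problem is *dual-separable* in the sense of Mehta et al. (2025).

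## 3 The Method and an Analysis Template

The following inequality describes a short step toward any point $w$.

**Lemma 2.** Let $x$ be the anchor, $w\in\mathcal X$, $\theta\in[0,1]$ and $x^+=(1-\theta)x+\theta w$. For all $y\in\mathcal Y$,
$$\mathcal L(x^+,y)\le(1-\theta)\mathcal L(x,y)+\theta\mathcal L_\beta(w,y)+\theta\sum_jy_j(\chi\theta-\beta_j)r_j(w)-\tfrac{\mu\theta(1-\theta)}2\|w-x\|^2.$$

*Proof.* Since $f_j-r_j$ is affine, Assumption 2 gives
$$f_j(x^+)\le(1-\theta)f_j(x)+\theta\big(f_j(w)-r_j(w)\big)+\chi\theta^2r_j(w).$$
Multiply by $y_j\ge0$, sum, and use the strong convexity of $\phi$. ∎

Thus a step of length $\theta$ needs only a fraction $\chi\theta$ of the curvature to be retained, on average.

**Algorithm 1 (template).** The inputs are $x_0$, a step $\theta\le\min\{1/2,1/\chi\}$ and an integer $K$. Put $\eta_0=(\theta/(10\kappa))^2$ and $x=v=P(x_0)$. Repeat the following $K$ times, then return $P(x)$.

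1. Query the live components at the anchor $x$, and choose $\beta\in[0,1]^n$.
2. Form the *child problem*
$$\mathcal L'(w,y)=\mathcal L_\beta(w,y)+\tfrac{\mu(1-\theta)}{2\theta}\|w-v\|^2.$$
3. Apply an $\eta_0$-solver to the child, started at $x$, to obtain $\tilde w$.
4. Set $x\leftarrow(1-\theta)x+\theta\tilde w$ and $v\leftarrow\tilde w$.

The child has modulus $\mu'=\mu/\theta$ and constants $L_j'=\beta_jL_j$. Hence $\bar L'/\mu'\le\theta\bar L/\mu$. The analysis uses only $\kappa\ge\max\{1,\bar L/\mu\}$, so all descendants can use the same $\kappa$.

**Proposition 1.** Let $w$ denote the exact primal solution of the child. Suppose that at each iteration, conditionally on the past,

$$\mathbb E[\beta_jr_j(w)]\ge\chi\theta\,\mathbb E[r_j(w)]\quad\text{for every }j.\tag{3}$$

Then Algorithm 1 with $K=\lceil\frac2\theta\ln(\kappa^2/\eta)\rceil$ is an $\eta$-solver.

*Proof.* Let $F'$ be the child's primal objective. Put $\rho=\|w-x\|$, $\Delta=\|\tilde w-w\|$ and $\delta=F'(\tilde w)-F'(w)$. The solver guarantee and strong convexity give

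$$\mathbb E[\delta\mid\beta]\le\eta_0\mu\rho^2/\theta,\qquad\mathbb E[\Delta^2\mid\beta]\le2\eta_0\rho^2.\tag{4}$$

Comparing $w$ with $x_\star$ in the child, and using $\mathcal L_\beta\le\mathcal L$, we obtain
$$\theta\mathcal L_\beta(\tilde w,y_\star)\le\theta F'(w)+\theta\delta\le\theta F_\star+\tfrac{\mu(1-\theta)}2\|v-x_\star\|^2-\tfrac\mu2\|w-x_\star\|^2+\theta\delta.$$
We also use three elementary bounds:
$$\|w-x_\star\|^2\ge(1-\tfrac\theta2)\|\tilde w-x_\star\|^2-\tfrac2\theta\Delta^2,\qquad\|\tilde w-x\|^2\ge\rho^2-2\rho\Delta,$$
$$|r_j(\tilde w)-r_j(w)|\le L_j(\rho\Delta+\Delta^2/2).$$

Define $\Phi=\mathcal L(x,y_\star)-F_\star+\frac\mu2(1-\frac\theta2)\|v-x_\star\|^2$. Apply Lemma 2 at $\tilde w$ with $y=y_\star$. Since $1-\theta\le(1-\theta/2)^2$ and $|\chi\theta-\beta_j|\le1$, the next value of $\Phi$ satisfies
$$\Phi^+\le(1-\tfrac\theta2)\Phi+\theta\sum_jy_{\star j}(\chi\theta-\beta_j)r_j(w)+\mathcal E,$$
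where
$$\mathcal E=\theta\delta+\tfrac\mu\theta\Delta^2+\theta\mu\kappa\big(\rho\Delta+\tfrac{\Delta^2}2\big)-\tfrac{\mu\theta}4(\rho^2-2\rho\Delta).$$
The vector $y_\star$ is fixed, so the sum has nonpositive expectation by (3). By (4) and the choice of $\eta_0$,
$$\mathbb E[\mathcal E\mid\beta]\le\mu\rho^2\Big[\eta_0+\tfrac{2\eta_0}\theta+\theta\kappa\eta_0+\theta(\kappa+\tfrac12)\sqrt{2\eta_0}-\tfrac\theta4\Big]\le0.$$

Hence $\mathbb E\Phi_K\le e^{-\theta K/2}\Phi_0$. Lemma 1 gives $\Phi_0\le\frac{\kappa\mu}2\|x_0-x_\star\|^2$. Lemma 1 and (2) bound the final objective error by $\kappa\Phi_K$, which proves the claim. ∎

## 4 Stochastic Algorithms for General Dual Sets

### 4.1 Strategy 1: Non-Uniform Random Linearization

Let $\theta\le1/(2\chi)$ and $s=2\chi\theta$. Independently for each live component, choose

$$\beta_j=\begin{cases}s/p_j&\text{with probability }p_j,\\0&\text{otherwise,}\end{cases}\qquad p_j=\min\Big\{1,\max\Big\{s,\frac{8s\theta L_j}\mu\Big\}\Big\}.\tag{5}$$

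Child problems are solved by the same method, recursively.

**Theorem 1.** Under Assumptions 1 and 2, for every integer $h\ge1$ and every $\eta\in(0,1/2]$, there is an $\eta$-solver whose expected number of queries is at most
$$Q\,\kappa^{1/h}\big(C\chi\ln(2\chi\kappa)\big)^{h+2}\ln(1/\eta),$$
where $C$ is an absolute constant. If $\chi=Q^{o(1)}$, a suitable $h$ makes this $Q^{1+o(1)}\ln(1/\eta)$.

The difficulty in verifying (3) is that $w$ depends on $\beta_j$. The next proposition shows that retaining a component can reduce its own residual by at most half, however nonsmooth $F$ is.

**Proposition 2.** The choice (5) satisfies (3), and the size $Q'$ of the child satisfies $\mathbb EQ'\le6\chi\theta Q$.

*Proof.* If $p_j=1$, then $\beta_j=2\chi\theta$ and (3) is immediate. Otherwise, $b=s/p_j$ satisfies $bL_j\le\mu'/8$.

Condition on all $\beta_i$ with $i\ne j$. Let $F^0$ and $F^1$ be the child objectives for $\beta_j=0$ and $\beta_j=b$, with minimizers $w^0$ and $w^1$. Since $0\le y_j\le1$, we have $0\le F^1-F^0\le br_j$. Adding the two strong convexity inequalities gives
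$$\mu'\|w^0-w^1\|^2\le(F^1-F^0)(w^0)-(F^1-F^0)(w^1)\le b\,r_j(w^0).$$
The function $r_j$ is nonnegative and $L_j$-smooth on $\mathbb R^d$, so $\|\nabla r_j\|^2\le2L_jr_j$. By convexity,
$$r_j(w^1)\ge r_j(w^0)-\sqrt{2L_jr_j(w^0)}\,\|w^0-w^1\|\ge\Big(1-\sqrt{2bL_j/\mu'}\Big)r_j(w^0)\ge\tfrac12r_j(w^0).$$
Conditionally, therefore, $\mathbb E[r_j(w)]\le2r_j(w^1)$, while $\mathbb E[\beta_jr_j(w)]=2\chi\theta\,r_j(w^1)$. This proves (3).

For the size, put $a_j=L_j/\mu$. The expected contribution of component $j$ to $Q'$ is
$$p_j+\sqrt{p_js\theta a_j}\le s+(\sqrt8+1)\sqrt{s\theta a_j}\le3s(1+\sqrt{a_j}).$$
Here we used $\min\{1,t\}\le\sqrt t$ and $\theta\le s/2$. ∎

*Proof of Theorem 1.* Use $\theta=\kappa^{-1/h}/(2\chi)$ at every level. Problems at depth $h$ satisfy $\bar L\le\mu$ and are solved by prox-linear steps. For some $\Lambda=O(\ln(2\chi\kappa))$, accuracy $\eta_0$ takes at most $\Lambda$ such steps at depth $h$. At smaller depths it takes $K\le\Lambda/\theta$ iterations of Algorithm 1, by Propositions 1 and 2.

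Let $c_i$ bound the expected cost, per unit of size, of the $\eta_0$-solver at depth $i$. We may take $c_h\le\Lambda$ and
$$c_i\le(K+2)+6\chi\theta Kc_{i+1}\le3\Lambda/\theta+6\chi\Lambda c_{i+1}.$$
Induction gives $c_0\le\theta^{-1}(9\chi\Lambda)^{h+1}$.

Each run of the top-level solver multiplies the expected squared distance to $x_\star$ by at most $2\eta_0\le1/2$. Thus $\lceil\log_2(1/\eta)\rceil$ runs form an $\eta$-solver, which proves the bound.

Finally, let $\Gamma=\ln(C\chi\ln(2\chi\kappa))$ and $h=\lceil\sqrt{\ln(2Q)/\Gamma}\rceil$. The overhead is $\exp(O(\sqrt{\Gamma\ln(2Q)}+\Gamma))$, which is $Q^{o(1)}$ when $\chi=Q^{o(1)}$. ∎

### 4.2 Strategy 2: Nested Halving

For quadratics, Lemma 2 loses no constant factor. This lets us halve the live set at each level while making only two recursive calls.

**Theorem 2.** Under Assumption 1, suppose that $n\ge2$ and all $f_j$ are quadratic. For every $\eta\in(0,1/2]$, there is an $\eta$-solver whose expected number of queries is
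$$O\big((n+\sqrt{n\kappa})\ln^4(nd\kappa)\ln(\kappa/\eta)\big).$$

Consider first a problem with $m\ge2$ quadratic components. Put $k=\lceil\log_2m\rceil+1$ and $\tau=\frac12(1-\frac1k)$. Let $S_0=[m]$ and $S_k=\emptyset$. For $0\le i\le k-2$, form $S_{i+1}$ by keeping each element of $S_i$ independently with probability $1/2$.

**Algorithm 2.** The procedure $\mathrm{Cycle}_i(\mathcal L^i,x)$ acts on a problem $\mathcal L^i$ with live set $S_i$. If $i=k$, it returns the exact primal solution, which needs no queries. Otherwise it performs the following steps twice and returns $x$.

1. Form $\mathcal L^{i+1}$ from $\mathcal L^i$ by replacing the components in $S_i\setminus S_{i+1}$ with their tangents at $x$.
2. Set $x\leftarrow(1-\tau)x+\tau\,\mathrm{Cycle}_{i+1}(\mathcal L^{i+1},x)$.

One call to $\mathrm{Cycle}_0$ makes at most $\sum_{i<k}2^{i+1}\mathbb E|S_i|=2mk$ queries in expectation.

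**Proposition 3.** Let $\zeta\in(0,1)$ and $B\ge k\ln(3dk/\zeta)$, and suppose that all $L_j\le\mu/B$. With probability at least $1-\zeta$, every $x\in\mathcal X$ satisfies
$$\mathcal L\big(\mathrm{Cycle}_0(\mathcal L,x),y_\star\big)-F_\star\le\Big(1-\frac1{4k}\Big)\big(\mathcal L(x,y_\star)-F_\star\big).$$

*Proof.* **1. Controlling the sampled curvature.** Let $M_j=y_{\star j}\nabla^2f_j$ and $H_i=\sum_{j\in S_i}M_j$. We claim that, with probability at least $1-\zeta$,

$$\tau H_i\preceq H_{i+1}+\tfrac\mu2I\qquad(0\le i<k).\tag{6}$$

For $i\le k-2$, condition on $S_i$. Then $H_{i+1}=\frac12(H_i-Z)$, where $Z=\sum_{j\in S_i}\epsilon_jM_j$ has independent uniform signs. Condition (6) becomes $Z-H_i/k\preceq\mu I$.

For fixed symmetric $d\times d$ matrices $M_j$ and any real $\lambda$, Tropp (2012, Lemmas 3.4 and 4.3) gives
$$\mathbb E\operatorname{tr}\exp\Big(\lambda Z-\tfrac{\lambda^2}2\sum_{j\in S_i}M_j^2\Big)\le d.$$
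For $\lambda=2B/(k\mu)$, we have $\frac\lambda2M_j^2\preceq M_j/k$. By Markov's inequality, (6) fails at level $i$ with probability at most $de^{-2B/k}\le\zeta/k$.

At level $k-1$, condition (6) holds if $|S_{k-1}|\le B$. This cardinality is binomial with mean at most one, so $\mathbb E2^{|S_{k-1}|}\le e$. The failure probability is at most $e2^{-B}\le\zeta/k$, and the claim follows.

**2. Propagating the progress.** Assume (6) and put $\Phi_i(x)=\mathcal L^i(x,y_\star)-F_\star$. Here $y_\star$ and $F_\star$ always refer to the top-level problem, so $\Phi_i$ may be negative. Define $\sigma_k=1$ and $1-\sigma_i=(1-\tau\sigma_{i+1})^2$. We show by downward induction that
$$\Phi_i\big(\mathrm{Cycle}_i(\mathcal L^i,x)\big)\le(1-\sigma_i)\Phi_i(x).$$

At level $k$, the returned point $w$ satisfies $\mathcal L^k(w,y_\star)\le\max_y\mathcal L^k(x_\star,y)\le F_\star$, as required.

At level $i<k$, let $w$ be the result of a recursive call. Lemma 2 gives
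$$\Phi_i(x^+)\le(1-\tau)\Phi_i(x)+\tau\Phi_{i+1}(w)+\tfrac\tau2(w-x)^\top\big[\tau H_i-H_{i+1}-\mu(1-\tau)I\big](w-x).$$
The last term is nonpositive by (6). Since $\Phi_{i+1}(x)=\Phi_i(x)$, the induction hypothesis yields $\Phi_i(x^+)\le(1-\tau\sigma_{i+1})\Phi_i(x)$. Applying this twice completes the induction.

Finally, $\sigma_i\ge(1-\frac1k)\sigma_{i+1}(1-\sigma_{i+1}/4)$, so
$$\frac1{\sigma_i}\le\Big(1-\frac1k\Big)^{-1}\Big(\frac1{\sigma_{i+1}}+\frac13\Big).$$
Hence $1/\sigma_0\le4(1+k/3)\le4k$. ∎

*Proof of Theorem 2.* The case $\bar L=0$ is trivial. Otherwise, split $f_j$ into $\lfloor nL_j/\bar L\rfloor+1$ equal summands whose dual coordinates are constrained to agree. The equivalent problem has $m\le2n$ components, each with constant at most $\bar L/n$, and the same $\bar L$.

Let $\Lambda=\ln(nd\kappa)$ and $B=C\Lambda^2$, where $C$ is a large absolute constant. Run Algorithm 1 with
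$$\theta=\min\{1/2,\sqrt{n/(B\kappa)}\},\qquad\beta_j=\theta.$$
Condition (3) holds with $\chi=1$, and each child has $L_j'/\mu'\le\theta^2\kappa/n\le1/B$. Since $\eta_0\ge1/(400B\kappa^3)$, Proposition 3 applies to the child with $\zeta=\eta_0/\kappa$ when $C$ is large enough.

To solve a child, take one prox-linear step, run $\lceil4k\ln(\kappa^2/\eta_0)\rceil$ cycles, and take another prox-linear step. Return whichever of the two prox-linear points has the smaller child objective.

Let $\rho$ be the initial distance to the child's solution. By Lemma 1, the error never exceeds $\kappa\mu'\rho^2/2$. On the event of Proposition 3, Lemma 1 and (2) bound it by $\eta_0\mu'\rho^2/2$. The procedure is therefore an $\eta_0$-solver, and it uses $O(n\Lambda^3)$ expected queries. Proposition 1 requires $O((1+\Lambda\sqrt{\kappa/n})\ln(\kappa/\eta))$ children, which gives the bound. ∎

## 5 A Lower Bound for Dual-Separable Problems

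We now show that Assumption 2 cannot be removed, even for $F(x)=\frac\mu2\|x\|^2+\sum_j[f_j(x)]_+$. Queries may be made anywhere in $\mathbb R^d$.

**Theorem 3.** Let $T$ be a sufficiently large integer and $n\ge2(4T)^8$. There exist a polytope $\mathcal X$ of dimension $O(n^5)$, a point $x_0\in\mathcal X$, numbers $\mu,R>0$ and a distribution over $f$ with the following properties.

1. With $\mathcal Y=[0,1]^n$, $\psi=0$ and $\phi=\frac\mu2\|\cdot\|^2$, every instance satisfies Assumptions 1 and 2 for $L_j=480\mu$ and $\chi=(12T)^5$. Moreover, $\|x_0-x_\star\|\le R$.
2. For every randomized algorithm making at most $nT/40$ queries, the output $x\in\mathcal X$ satisfies $F(x)-F_\star\ge\mu R^2/2$ with probability at least $3/4$.

Consequently, every $\frac18$-solver makes at least $nT/80$ expected queries on some instance.

The instance hides a sequence of $T$ labels. Knowing one label activates a few components, called *scouts*. Each scout leads to other components, called *relays*, which reveal one share of the next label. Recovering that label requires a constant fraction of the shares, and hence $\Omega(n)$ queries.

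### 5.1 The Construction

We first build smooth functions that conceal inactive linear forms. Let $\Pi$ be the projection onto $\mathcal X$, and let $\gamma,\rho>0$. For a finite set $\mathcal A$ of linear forms of norm at most $\rho$, define
$$g_{\mathcal A}(x)=\max\Big\{\rho\operatorname{dist}(x,\mathcal X),\ \max_{\ell\in\mathcal A}\ell(x)-2\gamma\Big\},\qquad\hat g_{\mathcal A}(x)=\min_{x'}\Big\{g_{\mathcal A}(x')+\tfrac{\rho^2}{2\gamma}\|x'-x\|^2\Big\}.$$

**Lemma 3.** The function $\hat g_{\mathcal A}$ is convex and $\rho^2/\gamma$-smooth, and $g_{\mathcal A}-\gamma/2\le\hat g_{\mathcal A}\le g_{\mathcal A}$. If $\mathcal B\subseteq\mathcal A$ and $\ell(\Pi x)\le\gamma$ for all $\ell\in\mathcal A\setminus\mathcal B$, then $\hat g_{\mathcal A}$ and $\hat g_{\mathcal B}$ have the same value and gradient at $x$.

*Proof.* The first assertions are standard properties of the Moreau envelope of a $\rho$-Lipschitz convex function. Let $x'$ attain $\hat g_{\mathcal B}(x)$, so that $\|x'-x\|\le\gamma/\rho$. For $\ell\in\mathcal A\setminus\mathcal B$, nonexpansiveness of $\Pi$ gives
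$$\ell(x')\le\ell(\Pi x')+\rho\operatorname{dist}(x',\mathcal X)\le2\gamma+\rho\operatorname{dist}(x',\mathcal X).$$
Thus $g_{\mathcal A}(x')=g_{\mathcal B}(x')$. Since $g_{\mathcal A}\ge g_{\mathcal B}$, the point $x'$ also attains $\hat g_{\mathcal A}(x)$. Both gradients equal $\rho^2(x-x')/\gamma$. ∎

**Public data.** Fix a prime $q\in[n^2,2n^2]$, identify $[k]$ with a set of nonzero elements of $\mathbb F_q$, and set
$$m=\lfloor n/2\rfloor,\quad k=8T^2,\quad\gamma=\frac1{56T},\quad\mu=\frac1{32T},\quad R^2=4kT.$$
Note that $\mu R^2=T^2$. A point $x=(u,s,z)$ has the following coordinates:

- $u_{t,\omega}$ for $0\le t\le T$ and $\omega\in\mathbb F_q$;
- $s_j$ for $j\in[m]$;
- $z_{t,a,\alpha,\alpha'}$ for $t\in[T]$, $a\in[k]$ and $\alpha,\alpha'\in\mathbb F_q$.

We use the norm $\|x\|^2=k\|u\|_2^2+\|s\|_2^2+\|z\|_2^2$, which is the standard one after rescaling $u$.

The polytope $\mathcal X$ requires that all coordinates lie in $[0,1]$, that
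$$u_{0,0}=1,\qquad\sum_\omega u_{t,\omega}\le1\ \text{ for all }t,\qquad\sum_js_j\le kT,$$
and that

$$\sum_{a=1}^kz_{t,a,A(a),B(a)}\le\frac k2\big(u_{t-1,A(0)}+u_{t,B(0)}\big)+T\tag{7}$$

for every $t\in[T]$ and all polynomials $A,B$ over $\mathbb F_q$ with $\deg A\le T$ and $\deg B\le k/2$. The point $x_0$ has $u_{0,0}=1$ and all other coordinates zero.

**Hidden data.** Let $\omega_0=0$, and draw labels $\omega_1,\dots,\omega_T$ independently and uniformly from $\mathbb F_q$. Given the labels, draw independent uniform polynomials $A_t,B_t$ with the above degree bounds, subject to $A_t(0)=\omega_{t-1}$ and $B_t(0)=\omega_t$.

Call $(t,a)\in[T]\times[k]$ an *item* of stage $t$. Its *shares* are $A_t(a)$ and $B_t(a)$. Its *location* consists of a scout position $j(t,a)$ and $k$ relay positions $i(t,a,b)$, $b\in[k]$. All positions are independent and uniform in $[m]$.

Abbreviate $u_t=u_{t,\omega_t}$ and $z_{t,a}=z_{t,a,A_t(a),B_t(a)}$. Each scout contributes the form $u_{t-1}$ to a set $\mathcal A_{j(t,a)}$. Each relay contributes the form $s_{j(t,a)}-z_{t,a}$ to a set $\mathcal B_{i(t,a,b)}$.

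Let $c(x)=\frac\sigma2(\|x\|^2-R^2)$ with $\sigma=\gamma/(kR^2)$. For $i,j\in[m]$, define
$$f_j=\hat g_{\mathcal A_j}-s_j+c\quad(\rho=k^{-1/2}),\qquad f_{m+i}=\tfrac1k\hat g_{\mathcal B_i}+c\quad(\rho=\sqrt2).$$
If $n$ is odd, let $f_n=c$.

Every component is $\sigma$-strongly convex, with smoothness at most $2/(k\gamma)+\sigma\le15/T=480\mu$. Its gain is therefore at most $480\mu/\sigma=215040\,T^5\le(12T)^5$.

### 5.2 Analysis

The first proposition shows that an accurate point must identify the last label.

**Proposition 4.** Every instance has $F_\star\le T^2/2$ and $\|x_0-x_\star\|\le R$. If no component carries more than two scouts or relays, then $F(x)\ge T^2$ for every $x\in\mathcal X$ with $u_T\le\gamma$.

*Proof.* Let $x^\circ$ have all coordinates $u_t$, $s_{j(t,a)}$ and $z_{t,a}$ equal to one, and all others zero. We check (7) in three cases.

- If $A\ne A_t$, the left side is at most $T$.
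- If $A=A_t$ and $B\ne B_t$, the left side is at most $k/2$, and $u_{t-1,A(0)}=1$.
- If $A=A_t$ and $B=B_t$, the left side is $k$, and both $u$-coordinates equal one.

Thus $x^\circ\in\mathcal X$. Also $\|x^\circ\|\le R$, and $f_j(x^\circ)\le0$ for all $j$ by Lemma 3. Hence $\frac\mu2\|x_\star\|^2\le F_\star\le\mu R^2/2$, and so $\|x_\star-x_0\|\le\|x_\star\|\le R$.

For the second assertion, Lemma 3 and $c\ge-\gamma/(2k)$ give
$$f_{j(t,a)}(x)\ge u_{t-1}-s_{j(t,a)}-3\gamma,\qquad f_{m+i(t,a,b)}(x)\ge\tfrac1k\big(s_{j(t,a)}-z_{t,a}-3\gamma\big).$$
Sum over all scouts and relays, which counts each component at most twice. Applying (7) with $A_t$ and $B_t$ makes the sum telescope:
$$2F(x)\ge\sum_{t,a}(u_{t-1}-z_{t,a})-6\gamma kT\ge\frac k2(1-u_T)-T^2-6\gamma kT\ge\frac k4=2T^2.\qquad∎$$

**Proposition 5.** The output of any algorithm making at most $nT/40$ queries has $u_T\le\gamma$ with probability $1-o(1)$, uniformly in $n$ as $T\to\infty$.

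*Proof.* Fix the algorithm's random seed, and treat its output as a final query. Pad the run to $T$ rounds of $\lfloor m/16\rfloor$ queries each.

**1. A simulated oracle.** To *disclose* an item means to reveal its index, location and shares. At the start of round $r$, disclose $\omega_{r-1}$ and all items of stages $t<r$.

For a query at $x$, write $\Pi x=(\bar u,\bar s,\bar z)$ and $J=\{j:\bar s_j>\gamma\}$. Then $|J|\le kT/\gamma$. During round $r$:

- a query to $f_j$, $j\le m$, discloses every stage-$r$ item with scout position $j$;
- a query to $f_{m+i}$, $i\le m$, discloses every item that has a relay at $i$ and its scout position in $J$.

The simulated answer uses only the forms of disclosed items, and omits scouts of stages $t>r$. The record of disclosures thus determines all answers and the next query.

Call a query in round $r$ *lucky* if $\bar u_{t,\omega_t}>\gamma$ for some $t\ge r$. At any other query, every omitted form is at most $\gamma$ at $\Pi x$, so the simulated answer is correct by Lemma 3. It suffices to show that the simulated run has no lucky query with probability $1-o(1)$.

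**2. Few items are disclosed early.** The event that a given record occurs is an intersection of separate conditions on each item's location, together with conditions fixing the disclosed shares and labels. Given the record, the undisclosed locations are therefore independent. Each is uniform outside the set of locations already tested. The polynomials are conditioned only on their disclosed values.

Fix an item of stage $t$. A scout query tests a fraction $1/m$ of its possible locations, and only in round $t$. A relay query tests a fraction at most
$$\frac km\cdot\frac{kT}{\gamma m}=\frac{3584\,T^6}{m^2}.$$
The total tested fraction is at most $1/16+224T^7/m\le1/2$. Each conditional disclosure probability is thus at most twice the tested fraction.

Let $X_t$ and $Y_t$ count the stage-$t$ items first disclosed by scout queries and relay queries, respectively. Suppose that a query tests a fraction at most $p$ of each item's locations and newly discloses $N$ items of stage $t$. By conditional independence, $\mathbb E[2^N\mid\text{record}]\le e^{2kp}$. Iterating, and using $m\ge(4T)^8$, gives
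$$\mathbb E2^{X_t}\le e^{k/8},\qquad\mathbb E2^{Y_t}\le e^{3584T^9/m}\le e^{T/16}.$$

Call a record *sparse* if its counts satisfy $X_t\le k/4$ and $Y_t\le T$ for all $t$. By Markov's inequality, the record stays sparse except with probability
$$T\big(e^{k/8}2^{-k/4}+e^{T/16}2^{-T}\big)=o(1).$$

**3. The remaining labels are uniform.** Condition on a sparse record in round $r$, and let $t\ge r$. At most $k/4+T\le k/2$ values of $B_t$ have been disclosed. If $t<T$, at most $T$ values of $A_{t+1}$ have been disclosed. All of these values are at nonzero points.

For a uniform polynomial of degree at most $D$ with prescribed constant term, the values at any $D$ distinct nonzero points are independent and uniform. Moreover, the tuples $(\omega_t,B_t,A_{t+1})$ are independent across $t$. Hence $\omega_t$ is still uniform.

At most $1/\gamma$ labels $\omega$ have $\bar u_{t,\omega}>\gamma$. The next query is therefore lucky with probability at most $T/(\gamma q)$. Summing over all queries gives $O(T^3/n)=o(1)$. ∎

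*Proof of Theorem 3.* The first property follows from Section 5.1 and Proposition 4. The probability that some component carries three scouts or three relays is at most $2(k^2T)^3/m^2=O(1/T)$. Propositions 4 and 5 now give the second property.

By Markov's inequality, a $\frac18$-solver has error at least $\mu R^2/2$ with probability at most $1/4$. Apply the second property to the solver truncated at $nT/40$ queries. The solver must exceed this budget with probability at least $1/2$, which proves the last assertion. ∎

## 6 Discussion

### 6.1 Comparison with Alternative Methods

The table lists query complexities without logarithmic factors. Here $\lambda_j=(G_j^2+L_j^2)^{1/2}$, and $L\le\bar L$ is a smoothness constant of $\langle y,f(\cdot)\rangle$ that is uniform over $\mathcal Y$. The last column takes $L_j=\Theta(\mu)$ and $L=\bar L$.

| Result | Setting | Queries | $L_j=\Theta(\mu)$ |
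|---|---|---|---|
| Jin et al. (2022) | plain finite sum | $Q$ | $n$ |
| Mehta et al. (2025), Theorem 2 | $\nu>0$ | $n+\frac{\sqrt n\lVert\lambda\rVert_1}\mu+\sqrt{\frac{n\lVert\lambda\rVert_1\lVert G\rVert_1}{\mu\nu}}$ | $n^{3/2}$ or more |
| Accelerated prox-linear methods | $\nu\ge0$ | $n+n\sqrt{L/\mu}$ | $n^{3/2}$ |
| **Theorem 1** | $\chi=Q^{o(1)}$ | $Q^{1+o(1)}$ | $n^{1+o(1)}$ |
| **Theorem 2** | quadratics | $n+\sqrt{n\bar L/\mu}$ | $n$ |
| **Theorem 3** (lower bound) | unrestricted gain | | $\Omega(n^{9/8})$ |

**Remark 1 (blocks).** Theorem 2 also holds for the block oracle of Mehta et al. (2025), with $n$ replaced by the number of blocks. Its proof treats each block as one component. It needs only that the block's contribution to $\langle y,f\rangle$ has the stated smoothness for every $y\in\mathcal Y$.

**Remark 2 (dual solutions).** One more pass yields a small primal-dual gap. Let $\hat y$ be a dual solution of $\mathcal L_{\mathbf 0}$ anchored at $\hat x$, and put $M=\max_y\mathcal L_{\mathbf 0}(\cdot,y)$. For $x\in\mathcal X$, evaluate $F\le M+\frac{\bar L}2\|\cdot-\hat x\|^2$ at $(1-t)x_\star+tx$ with $t=1/(1+2\kappa)$. Strong convexity gives $F_\star\le(1-t)F_\star+tM(x)+\bar L\|\hat x-x_\star\|^2$. Therefore
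$$\min_{x\in\mathcal X}\mathcal L(x,\hat y)\ge\min_{\mathcal X}M\ge F_\star-(1+2\kappa)\bar L\|\hat x-x_\star\|^2.$$

### 6.2 Conclusion

Dual-linear problems have essentially the query complexity of finite sums when their components have subpolynomial gain. Without that condition they can be polynomially harder, so quadratics are not the worst case for this class.

Two limitations remain. First, our upper bounds count queries and assume exact solutions of explicit, bilinearly coupled subproblems. They do not claim an improvement in arithmetic cost, which may still depend on $G_j$ and $\nu$. Second, for unrestricted gain and $L_j=\Theta(\mu)$, we place the exponent of $n$ between $9/8$ and $3/2$ but do not determine it.
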